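\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The entanglement-assisted capacity region of the lossless bosonic multiple access channel above a photon-number threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu and Wilde computed the rates that two-mode squeezed vacuum (TMSV) states achieve for entanglement-assisted classical communication over a beamsplitter multiple access channel, and they asked whether this strategy is optimal. We show that the answer depends on the photon numbers. First, for a lossless interferometer with any number of senders, we prove that the TMSV region is the entire capacity region once the photon numbers exceed an explicit threshold. For the balanced beamsplitter, three photons per mode for each sender suffice. Next, allowing loss, thermal noise, and arbitrary photon numbers, we prove that no code exceeds a TMSV rate constraint by one nat or more, and that TMSV states maximize every weighted sum rate whose weights are within a factor of two of each other. Finally, we show that some threshold is necessary. For every two-sender beamsplitter that mixes its inputs, bursty transmission beats the TMSV region when one sender is weak enough. At fixed photon numbers, it improves a sender's rate by an unbounded factor as that sender's transmissivity tends to zero. The converses allow non-Gaussian encodings entangled across channel uses, and they rely on no entropic conjecture.
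\end{abstract}

The entanglement-assisted classical capacity of a quantum channel has a single-letter formula~\cite{BSST02}. For a lossy optical channel with a photon-number constraint, the optimal entangled state is the two-mode squeezed vacuum (TMSV)~\cite{HW01}. Much less is known when several senders share the channel. Hsieh, Devetak, and Winter~\cite{HDW08} found the entanglement-assisted capacity region of a two-sender channel, but their formula involves arbitrarily many channel uses, and they could remove this regularization only for the sum rate.

The basic optical example is a beamsplitter with a sender at each input port and the receiver at one output port~\cite{YS05}. Xu and Wilde~\cite{XW11} evaluated the Hsieh-Devetak-Winter region of this channel on TMSV states and left open whether any other strategy does better. Shi \textit{et al}.~\cite{SHGZZ21} extended the coding theorem and the TMSV region to many senders and to thermal loss. Their outer bounds come from point-to-point channels and leave a gap. Shi and Zhuang~\cite{SZ22} then proved that TMSV states attain the largest total rate, and they proposed an entropic conjecture as a route to the rest of the region. Shen and Bloch~\cite{SB26} recently obtained achievable rates for phase modulation that are optimal to leading order for weak signals in thermal noise. To our knowledge, the full region had not been determined for any beamsplitter that mixes two senders with positive photon numbers.

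The difficulty is in the individual rates. Alice's rate depends on the joint entropy of the channel output and the system that purifies Bob's input. The usual extremality argument~\cite{WGC06} replaces a state by the Gaussian state with the same covariance matrix. Applied to a non-Gaussian purification, it produces a mixed state, and the resulting bound is not the TMSV rate. We take a different route and obtain three results:

\begin{enumerate}
\item The exact capacity region of the lossless channel above a photon-number threshold.
\item Outer bounds for the thermal-loss channel at all photon numbers.
\item A strategy that beats the TMSV region in part of the range below the threshold.
\end{enumerate}

The first result is the main one (Theorem~\ref{thm:exact}). Suppose that $K$ senders feed a lossless interferometer, and that sender $j$ has transmissivity $\eta_j$ to the receiver's port and mean photon number $N_j$. The TMSV region is the capacity region whenever
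\[
\eta_j\Big(\sum_{i\neq j}\frac{\eta_i}{N_i}\Big)^{-1}\geq\frac52+\frac{3}{2N_j}\qquad\text{for every sender }j.
\]
For fixed transmissivities this holds at all sufficiently large photon numbers. For the balanced beamsplitter it holds when $N_1,N_2\geq3$.

The second result (Theorem~\ref{thm:all}) needs no threshold and allows loss and thermal noise. Each inequality defining the TMSV region is correct to within one nat, whatever the number of senders. Moreover, the TMSV region and the capacity region have the same supporting hyperplanes for all weights that lie within a factor of two of each other. In particular, the two corner points of the Xu-Wilde pentagon are always corners of the capacity region.

The third result (Theorem~\ref{thm:burst}) explains why a threshold appears. Two senders can agree to remain silent most of the time and spend their photons in short common bursts. This helps a sender who is very weak or very weakly coupled to the receiver. As Alice's transmissivity $\eta$ tends to zero at fixed photon numbers, bursts give her a rate of order $\sqrt\eta$, compared with $O(\eta\ln(1/\eta))$ in the TMSV region.

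Our converses let all inputs relax to thermal states and control the change of the mutual information along the way. This is the method of Barron~\cite{B86} and of K\"onig and Smith~\cite{KS14}, and the semigroup is the quantum Ornstein-Uhlenbeck semigroup studied in Ref.~\cite{CM17}. We borrow two devices from Beigi and Mehrabi~\cite{BM25}, who built on Refs.~\cite{LR99,MB07}. One writes the quantum Fisher information as an integral over inner products that are linear in the state, and the other splits the resulting Hilbert spaces according to the independent inputs. We also use the fact, familiar from modular theory~\cite{RvD77}, that a system and its complement determine complementary real subspaces. The new step is to express, with a single orthogonal projection, the entropy production of a system that contains some of the purifications. This reduces the converse, for every blocklength, to an inequality for a quadratic form in two complex variables. The recently announced entropy photon-number inequality~\cite{OAI26} concerns the entropy of an output port without purifying systems, and we do not use it.

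\section{The Channel and Its Squeezed-Vacuum Region}

All rates are in nats, and $g(N)\equiv(N+1)\ln(N+1)-N\ln N$. Let $\cK=\{1,\dots,K\}$ be the set of senders, with $K\geq2$. For $S\subseteq\cK$ we write $S^c=\cK\setminus S$ and $R_S=\sum_{j\in S}R_j$. A passive interferometer delivers the mode
\begin{equation}
c=\sum_{j=0}^K\sqrt{\eta_j}\,a_j,\qquad \sum_{j=0}^K\eta_j=1,
\end{equation}
to the receiver. Sender $j\in\cK$ controls the mode $a_j$, and we assume $\eta_j>0$ and a photon-number constraint $N_j>0$. The mode $a_0$ is in a thermal state with mean photon number $N_0\geq0$, independently in each use. We call the channel \textit{lossless} if $\eta_0=0$. The channel of Ref.~\cite{XW11} is the lossless channel with $K=2$.

In a code of blocklength $n$, each sender shares an arbitrary state with the receiver, and these $K$ states are independent. Sender $j$ applies to her share a channel that depends on her uniformly distributed message. Her $n$ transmitted modes contain at most $nN_j$ photons on average over her messages. The receiver measures the outputs together with his shares. The capacity region $\mathcal C$ is the closure of the set of rate tuples achievable with vanishing average error probability.

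Let $A_j'$ denote the $n$ modes at input $j$, for $0\leq j\leq K$, and let $\rho_j$ be their state. Let $\Omega_j$ be the canonical purification of $\rho_j$ in the Fock basis, with an $n$-mode reference system $A_j$, and put $\Omega=\bigotimes_{j=0}^K\Omega_j$. We regard the interferometer as a second factorization $A_0'\cdots A_K'=CE$, where $C$ is the receiver's output and $E$ consists of the other output ports. Define
\begin{equation}
f_S(\rho_1,\dots,\rho_K)\equiv I(A_S;CA_{S^c})=\sum_{j\in S}H(A_j')+H(A_0A_SE)-H(A_0E).\label{eq:f}
\end{equation}
The equality holds because $\Omega$ is pure and a product over $j$.

Let $G_S$ be the value of $f_S$ when $n=1$ and each $\rho_j$ is thermal with mean photon number $N_j$, so that each $\Omega_j$ is a TMSV state. The TMSV region is
\begin{equation}
\mathcal R\equiv\{(R_1,\dots,R_K)\geq0:\ R_S\leq G_S\text{ for all }S\subseteq\cK\}.
\end{equation}
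We use the known achievability result $\mathcal R\subseteq\mathcal C$. It is Theorem~9 of Ref.~\cite{XW11} for the beamsplitter, and it is due to Shi \textit{et al}.~\cite{SHGZZ21} in general.

The following functions of $t\in(0,1)$ appear throughout the paper:
\begin{gather}
k\equiv t(1-t),\qquad V_j\equiv N_j+t,\qquad W_j\equiv\frac{N_j+1}{t}+\frac{N_j}{1-t}=\frac{N_j+1-t}{k},\\
Z_S\equiv\eta_0W_0+\sum_{j\in S}\eta_jW_j+\sum_{j\in S^c}\frac{\eta_j}{V_j},\qquad Z\equiv Z_\emptyset.
\end{gather}
Since $V_jW_j=1+N_j(N_j+1)/k$, we have $W_j\geq1/V_j$ and $Z_S\geq Z$. These functions give a compact formula for the TMSV region.

\begin{proposition}[Squeezed-Vacuum Rates]\label{prop:G}
For every $S\subseteq\cK$,
\begin{equation}
G_S=\int_0^1\ln\frac{Z_S}{Z}\,dt=\int_0^1\ln\Big(1+\sum_{j\in S}\frac{\eta_jN_j(N_j+1)}{kV_jZ}\Big)dt.\label{eq:G}
\end{equation}
In particular, $G_S$ is a nondecreasing and submodular function of $S$.
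\end{proposition}

\begin{proof}
We have $G_S=H(C|A_{S^c})-H(C|A_{\cK})$. Let $\tilde a_j$ be the annihilation operator of $A_j$. Consider the list $z$ consisting of $c$ and the $\tilde a_j^\dag$ with $j\in S^c$. The Gaussian state of $CA_{S^c}$ is determined by the positive definite matrix $\Sigma_{il}=\frac12\langle z_iz_l^\dag+z_l^\dag z_i\rangle$, and the commutators $[z_i,z_l^\dag]$ form the matrix $J=\mathrm{diag}(1,-1,\dots,-1)$. A congruence that preserves $J$ diagonalizes $\Sigma$, and the diagonal entries are $\mu_i+\frac12$, where the $\mu_i$ are the photon numbers of the normal modes. Because $\int_0^1\ln(\mu+t)\,dt=g(\mu)-1$, it follows that
\[
\int_0^1\ln\det\big(\Sigma+(\tfrac12-t)J\big)\,dt=H(CA_{S^c})-|S^c|-1.
\]
The part of this matrix belonging to $A_{S^c}$ is $\mathrm{diag}(V_j)$, and its Schur complement is
\[
\sum_{j=0}^K\eta_j(N_j+1-t)-\sum_{j\in S^c}\frac{\eta_jN_j(N_j+1)}{V_j}=kZ_S.
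\]
Hence $H(C|A_{S^c})=1+\int_0^1\ln(kZ_S)\,dt$, which gives (\ref{eq:G}). The last claim holds because the logarithm is increasing and concave.
\end{proof}

Our outer bounds start from the standard multi-letter converse~\cite{HDW08,SHGZZ21}. We include its proof because the systems here have infinite dimension.

\begin{lemma}[Multi-Letter Converse]\label{lem:converse}
Consider a sequence of codes with rates $(R_1,\dots,R_K)$ and vanishing error, and let $\rho_j$ be the input of sender $j$ averaged over her messages. Then $nR_S\leq f_S(\rho_1,\dots,\rho_K)+o(n)$ for every $S$.
\end{lemma}

\begin{proof}
Let $M_j$ be the message of sender $j$, let $T_j$ be the receiver's share of her entangled state, and put $Y=CM_{S^c}T_{S^c}$. Fano's inequality and data processing give $nR_S\leq I(M_S;T_SY)+o(n)$. The systems $M_S$ and $T_S$ are independent, so $I(M_ST_S;Y)=I(M_S;T_SY)+I(T_S;Y)$, with every term understood as a relative entropy. Each $M_jT_j$ extends $\rho_j$ and is therefore the image of $A_j$ under a channel. Data processing now gives $I(M_ST_S;Y)\leq I(A_S;CA_{S^c})$.
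\end{proof}

\section{Entropy Production as an Orthogonal Projection}\label{sec:flow}

In this section we derive one inequality, Proposition~\ref{prop:master}, from which both converse theorems follow.

\subsection{Relaxation to Thermal Inputs}

Fix $n$, and let $\tau_j$ be the $n$-mode thermal state with $N_j$ photons per mode. We call a sender's state $\rho_j$ \textit{regular} if it has zero mean, has mean photon number exactly $nN_j$, and equals $(1-\epsilon)\sigma+\epsilon\tau_j$ for some $\epsilon>0$ and some state $\sigma$ supported on finitely many Fock states.

It suffices to bound the functions $f_S$ on regular states. A displacement removes the mean of $\rho_j$ without changing any $f_S$ or raising the photon number. Entropy is continuous in trace norm on sets of bounded photon number~\cite{W16}, and the canonical purification is continuous, so each $f_S$ is continuous on the allowed inputs. We can approximate an allowed zero-mean input by regular states in five steps:
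\begin{enumerate}
\item Mix in a little vacuum to make the photon-number constraint strict.
\item Truncate to a large photon number and normalize.
\item Cancel the small resulting mean by mixing in a state with at most one photon.
\item Raise the mean photon number to $nN_j$ by mixing in a very high Fock state.
\item Mix in a little of $\tau_j$.
\end{enumerate}
Each step can be made arbitrarily small in trace norm.

For a regular input, let $\rho_j(s)=e^{s\mathcal L_j}\rho_j$, where $\mathcal L_j$ is the sum over the $n$ modes $a$ of sender $j$ of
\begin{equation}
\rho\mapsto(N_j+1)\big(a\rho a^\dag-\tfrac12\{a^\dag a,\rho\}\big)+N_j\big(a^\dag\rho a-\tfrac12\{aa^\dag,\rho\}\big).\label{eq:generator}
\end{equation}
Equivalently, $\rho_j(s)$ results from mixing $\rho_j$ with $\tau_j$ on a beamsplitter of transmissivity $e^{-s}$. The mean stays zero, the mean photon number stays $nN_j$, and $\rho_j(s)\to\tau_j$ in trace norm. Consequently $f_S\to nG_S$ as $s\to\infty$. A lower bound on $df_S/ds$ therefore gives an upper bound on the initial value of $f_S$. From now on, $\Omega$ is the purified input at time $s$.

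\subsection{A Doubled Hilbert Space}

Let $\mathcal H$ be the Hilbert space containing $\Omega$. Give $\bH=(\mathcal H\oplus\mathcal H)^{\oplus n}$ the real inner product equal to $1/n$ times the real part of the usual one. Fix $t\in(0,1)$. To an $n$-tuple of operators $x=(x_1,\dots,x_n)$ we associate two vectors in $\bH$:
\begin{equation}
x^\sharp\equiv\big(\sqrt t\,x_l^\dag\Omega,\ \sqrt{1-t}\,x_l\Omega\big)_{l=1}^n,\qquad
x^\flat\equiv\Big(\frac{x_l^\dag\Omega}{\sqrt t},\ -\frac{x_l\Omega}{\sqrt{1-t}}\Big)_{l=1}^n.
\end{equation}
The symbols $a_j$ and $c$ now denote $n$-tuples of annihilation operators. The photon numbers and the commutation relations give
\begin{equation}
\|a_j^\sharp\|^2=V_j,\qquad\|a_j^\flat\|^2=W_j,\qquad\ip{a_j^\sharp}{a_j^\flat}=1.
\end{equation}
Define
\begin{equation}
r_j\equiv a_j^\flat-a_j^\sharp/V_j,\qquad q_j\equiv W_ja_j^\sharp-a_j^\flat,
\end{equation}
so that $r_j\perp a_j^\sharp$ and $q_j\perp a_j^\flat$.

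Let $\bH_j$ be the subspace of vectors all of whose entries have the form $\chi\otimes\bigotimes_{i\neq j}\Omega_i$ with $\chi\perp\Omega_j$. These subspaces are mutually orthogonal. Since the inputs have zero mean, $a_j^\sharp$ and $a_j^\flat$ lie in $\bH_j$.

For a subsystem $X$, let $\cM(X)$ be the closure of the set of vectors $x^\sharp$ with $x$ a tuple of bounded operators on $X$. Let $P_X$ be the orthogonal projection onto $\cM(X)$, and let $P_X^\perp=I-P_X$. We need three elementary facts.

\begin{itemize}
\item[(F1)] Let $b$ be linear in the creation and annihilation operators. If $b$ acts on $X$, then $b^\sharp\in\cM(X)$, as a photon-number cutoff shows. If $b$ acts on the complement of $X$, then $b^\flat\perp\cM(X)$, because $\ip{x_l^\dag\Omega}{b_l^\dag\Omega}$ and $\ip{x_l\Omega}{b_l\Omega}$ are complex conjugates when $x$ acts on $X$.

\item[(F2)] The projection of $x^\sharp$ onto $\bH_j$ is $(x^{(j)}-\langle x\rangle)^\sharp$, where $x^{(j)}$ is the partial expectation of $x$ in the state $\bigotimes_{i\neq j}\Omega_i$. If $x$ does not act on $A_j$, then $x^{(j)}$ acts on $A_j'$ alone.

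\item[(F3)] If $\rho_j=\tau_j$, then $r_j\perp\cM(A_j')$ and $q_j\in\cM(A_j)$. Indeed, a TMSV state satisfies $\sqrt{N_j+1}\,a_j\Omega=\sqrt{N_j}\,\tilde a_j^\dag\Omega$ and $\sqrt{N_j}\,a_j^\dag\Omega=\sqrt{N_j+1}\,\tilde a_j\Omega$. These relations make $r_j$ a multiple of $(\tilde a_j^\dag)^\flat$ and $q_j$ a multiple of $(\tilde a_j^\dag)^\sharp$.
\end{itemize}

Fact (F3) always applies to $j=0$. Let $Q\equiv P_{A_0CE}$, and let $j\in\cK$. By (F2), $Q$ commutes with the projection onto $\bH_j$ and agrees with $P_{A_j'}$ on $\bH_j$. We put
\begin{equation}
\psi_j\equiv Qr_j\in\bH_j.
\end{equation}
This vector vanishes for a thermal input. It plays the role of the nonlinear part of a classical score function.

The projections have a simple description in coordinates. Let $\Omega=\sum_i\sqrt{\lambda_i}\,|i\rangle|i\rangle$ be a Schmidt decomposition between $X$ and its complement, and complete both families of Schmidt vectors to bases. For each of the $n$ pairs $(\chi^+,\chi^-)$ that make up a vector in $\bH$, and each ordered pair of indices $(i,i')$, we group two coordinates into a \textit{block} $(\overline{\chi^+_{i'i}},\chi^-_{ii'})\in\mathbb C^2$. A coordinate whose basis vector does not exist is read as zero. Write $w=\lambda_i$ and $u=\lambda_{i'}$. If $x$ acts on $X$, then $x^\sharp$ and $x^\flat$ have blocks $x_{ii'}e^\sharp$ and $x_{ii'}e^\flat$, where
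\begin{equation}
e^\sharp=\big(\sqrt{tw},\ \sqrt{(1-t)u}\big),\qquad e^\flat=\big(\sqrt{w/t},\ -\sqrt{u/(1-t)}\big).\label{eq:blocks}
\end{equation}
If $x$ acts on the complement, the same holds with $u$ and $w$ exchanged and with $x_{i'i}$ in place of $x_{ii'}$. Thus $P_X$ projects each block onto the line $\mathbb Ce^\sharp$. With the notation
\begin{equation}
m=tw+(1-t)u,\qquad m'=(1-t)w+tu,\qquad\Delta=w-u,\label{eq:m}
\end{equation}
we have
\begin{equation}
|e^\sharp|^2=m,\qquad|e^\flat|^2=m'/k,\qquad e^\sharp\cdot e^\flat=\Delta,\qquad mm'=uw+k\Delta^2.\label{eq:gram}
\end{equation}

\subsection{The Derivative of the Mutual Information}

\begin{lemma}[De Bruijn Identities]\label{lem:debruijn}
Let the inputs be regular, and let each sender $j$ evolve for her own time $s_j$. Let $X$ be $A_j'$ or one of the systems $A_0A_SE$. Then $H(X)$ is continuously differentiable in $(s_1,\dots,s_K)$, and
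\begin{equation}
\frac1n\frac{\partial H(X)}{\partial s_j}=
\begin{cases}
\int_0^1V_j\ip{P_Xa_j^\flat}{r_j}\,dt&\text{if $X$ does not contain }A_j,\\[1ex]
\int_0^1\ip{P_X^\perp a_j^\sharp}{q_j}\,dt&\text{if $X$ contains }A_j.
\end{cases}
\end{equation}
The integrals converge absolutely.
\end{lemma}

The proof is a computation in the blocks (\ref{eq:blocks}) together with some convergence estimates, and we give it in Appendix~\ref{sec:appendix}.

\begin{proposition}[Flow Inequality]\label{prop:master}
Fix $S\subseteq\cK$, let $P=P_{A_0A_SE}$, and define
\[
r=\sum_{j\in S^c}\sqrt{\eta_j}\,r_j,\qquad q=\sum_{j\in S\cup\{0\}}\sqrt{\eta_j}\,q_j,\qquad\psi=\sum_{j\in S}\sqrt{\eta_j}\,\psi_j,\qquad y=Pr,\qquad h=P^\perp c^\sharp.
\]
For regular inputs, $\frac1n\,df_S/ds=\int_0^1\Phi_S\,dt$ for a function $\Phi_S$ that satisfies
\begin{equation}
\Phi_S\geq\sum_{j\in S^c}V_j\|Q^\perp Pr_j\|^2+\frac{\|\psi+Qy\|^2}{Z}+L_S,\label{eq:master}
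\end{equation}
where $L_S$ has the two expressions
\begin{equation}
L_S=Z_S\|h\|^2-1=\frac{\|P^\perp q\|^2+2\ip yq-\|y\|^2}{Z_S}.\label{eq:L}
\end{equation}
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:debruijn} to each term of (\ref{eq:f}). The integrand for $H(A_j')$ is $V_j\ip{Qa_j^\flat}{r_j}=V_j\|\psi_j\|^2$. The integrand for $H(A_0A_SE)$ is
\[
J_S=\sum_{j\in S^c}V_j\ip{Pa_j^\flat}{r_j}+\sum_{j\in S\cup\{0\}}\ip{P^\perp a_j^\sharp}{q_j},
\]
where we may include the term $j=0$ because it vanishes by (F3). The operator $a_j-\sqrt{\eta_j}\,c$ acts on $E$, so (F1) gives $P^\perp a_j^\sharp=\sqrt{\eta_j}\,h$. For $j\in S^c$, the relation $r_j\perp a_j^\sharp$ then gives
\[
V_j\ip{Pa_j^\flat}{r_j}=V_j\|Pr_j\|^2+\ip{Pa_j^\sharp}{r_j}=V_j\|Pr_j\|^2-\sqrt{\eta_j}\ip h{r_j}.
\]
Therefore
\begin{equation}
J_S=\sum_{j\in S^c}V_j\|Pr_j\|^2+L_S,\qquad L_S\equiv\ip h{q-r}.\label{eq:J}
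\end{equation}

We next verify (\ref{eq:L}). By (F1) we have $P^\perp c^\flat=c^\flat$, so the definitions of $q_j$, $r_j$, and $Z_S$ give
\begin{equation}
P^\perp(q-r)=Z_Sh-c^\flat.\label{eq:key}
\end{equation}
Pair this identity with $h$. Since $\ip h{c^\flat}=\ip{c^\sharp}{c^\flat}=1$, we obtain the first expression. Now pair it with $q-r$. Orthogonality of the spaces $\bH_j$ gives $\ip{c^\flat}q=0$, $\ip{c^\flat}r=\|r\|^2$, and $\ip qr=0$. Hence
\[
Z_SL_S=\|P^\perp(q-r)\|^2-\|r\|^2=\|P^\perp q\|^2+2\ip yq-\|y\|^2,
\]
which is the second expression.

It remains to treat $H(A_0E)$. Write $P_0=P_{A_0E}$. For the empty set of senders, $q=\sqrt{\eta_0}\,q_0$ lies in the range of $P_0$ and is orthogonal to $r$. Thus (\ref{eq:L}) and (\ref{eq:J}) reduce to $J_\emptyset=\mathcal D(P_0r_1,\dots,P_0r_K)$, where
\[
\mathcal D(p_1,\dots,p_K)\equiv\sum_{j\in\cK}V_j\|p_j\|^2-\frac1Z\Big\|\sum_{j\in\cK}\sqrt{\eta_j}\,p_j\Big\|^2.
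\]
This form is nonnegative by the Cauchy-Schwarz inequality, since $Z\geq\sum_{j\in\cK}\eta_j/V_j$. It is also additive over orthogonal decompositions of $\bH$, so it cannot increase when we apply $P_0$ to every argument.

Choose $p_j=\psi_j$ for $j\in S$ and $p_j=QPr_j$ for $j\in S^c$. Because $P_0\leq P$ and $P_0\leq Q$, we have $P_0p_j=P_0r_j$ for all $j$. Therefore
\[
J_\emptyset\leq\sum_{j\in S}V_j\|\psi_j\|^2+\sum_{j\in S^c}V_j\|QPr_j\|^2-\frac{\|\psi+Qy\|^2}{Z}.
\]
Substituting this bound and (\ref{eq:J}) into $\Phi_S\equiv\sum_{j\in S}V_j\|\psi_j\|^2+J_S-J_\emptyset$ proves (\ref{eq:master}).
\end{proof}

For $S=\cK$ we have $y=0$ and $L_S\geq0$, so
\begin{equation}
\Phi_{\cK}\geq\frac1Z\sum_{j\in\cK}\eta_j\|\psi_j\|^2\geq0.\label{eq:sum}
\end{equation}
This recovers the sum-rate bound $R_\cK\leq G_\cK$ of Shi and Zhuang~\cite{SZ22}. For smaller sets $S$ the term $L_S$ can be negative, and the next two sections control it in different ways.

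\section{The Capacity Region of the Lossless Channel}

\begin{theorem}[Capacity Region above Threshold]\label{thm:exact}
Suppose that the channel is lossless and that every sender $j$ satisfies
\begin{equation}
\eta_j\Big(\sum_{i\in\cK\setminus\{j\}}\frac{\eta_i}{N_i}\Big)^{-1}\geq\frac52+\frac3{2N_j}.\label{eq:threshold}
\end{equation}
Then $\mathcal C=\mathcal R$. That is, the capacity region consists of the nonnegative rate tuples with
\begin{equation}
R_S\leq\int_0^1\ln\left(1+\frac{\sum_{j\in S}\eta_jN_j(N_j+1)/(N_j+t)}{t(1-t)\sum_{j\in\cK}\eta_j/(N_j+t)}\right)dt\qquad\text{for all }S\subseteq\cK.
\end{equation}
More precisely, the constraint for a given set $S$ is an outer bound for the lossless channel as soon as (\ref{eq:threshold}) holds for all $j\in S$.
\end{theorem}

For two senders with $\eta_1=\eta$, the conditions read
\[
\frac{\eta N_2}{1-\eta}\geq\frac52+\frac3{2N_1},\qquad\frac{(1-\eta)N_1}{\eta}\geq\frac52+\frac3{2N_2}.
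\]
They hold for the example $\eta=1/2$, $N_1=10$, $N_2=8$ plotted in Ref.~\cite{XW11}. They also hold for $N_1=N_2=10$ whenever $0.21\leq\eta\leq0.79$. For $K$ senders with equal transmissivities and a common photon number $N$, it suffices that $N\geq3(K-1)$.

The proof reduces (\ref{eq:master}) to the following scalar inequality. The lower bound $F$ in it can be negative for some values of $t$, and only its integral is nonnegative.

\begin{lemma}[Block Inequality]\label{lem:block}
Let $N,u,w>0$ and $\xi=\frac52+\frac3{2N}$. For $t\in(0,1)$ put $V=N+t$ and $U=N+1-t$, and define $m,m',\Delta$ by (\ref{eq:m}). Let $F(t)=0$ if $u\geq w$, and let
\begin{equation}
F(t)=\frac1{Vm}-\frac k{\xi U^2m'}-\frac{N+1}{U\,(Nm+\xi(1-t)u)}\qquad\text{if }u<w.\label{eq:F}
\end{equation}
Then $\int_0^1F\,dt\geq0$. Moreover, for all $x\geq\xi$, all $0\leq\theta\leq x/(k+Ux)$, and all $\delta,\zeta\in\mathbb C$,
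\begin{equation}
B\equiv\frac{xuw}{km}|\zeta|^2+\frac{x\,|\delta+V\Delta\zeta|^2}{V(V+x)m}+\theta\big(2\re\bar\zeta\delta-m'|\zeta|^2\big)\geq F(t)\,|\delta|^2.\label{eq:B}
\end{equation}
\end{lemma}

\begin{proof}
Put $\nu=N(N+1)$, $v=V+x$, and $d=k+Ux$. Then
\begin{equation}
Uv=d+\nu,\qquad d\geq\xi U\geq\xi(N+1)(1-t).\label{eq:d}
\end{equation}
Since $B$ is affine in $\theta$, it suffices to prove (\ref{eq:B}) for $\theta=0$ and $\theta=x/d$.

\textit{The endpoint $\theta=0$.} Here $B\geq0$, which settles the case $u\geq w$. Minimizing over $\zeta$ and using (\ref{eq:gram}) gives
\[
B\geq\frac{xuw\,|\delta|^2}{Vm\,(Vmm'+xuw)}=\Big(\frac1{Vm}-\frac{m'}{Vmm'+xuw}\Big)|\delta|^2.
\]
If $u<w$, then $m'\leq w$, so the subtracted fraction is at most $1/(Nm+\xi u)$. This is at most the last fraction in (\ref{eq:F}).

\textit{The endpoint $\theta=x/d$.} Put $\Pi=\nu mm'+duw$. By (\ref{eq:gram}) and (\ref{eq:d}), the coefficient of $|\zeta|^2$ in $B/x$ is
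\[
\frac{uw}{km}+\frac{V\Delta^2}{vm}-\frac{m'}d=\frac{xUm'}{kd}-\frac{x\Delta^2}{vm}=\frac{x\Pi}{kdvm}>0.
\]
The coefficient of $2\re\bar\zeta\delta$ is $(d\Delta+vm)/(dvm)$, and that of $|\delta|^2$ is $1/(Vvm)$. The minimum of $B$ over $\zeta$ is therefore $F_1|\delta|^2$, with
\[
F_1=\frac x{Vvm}-\frac{k(d\Delta+vm)^2}{dvm\Pi}=\frac1{Vm}-\frac{d\Pi+k(d\Delta+vm)^2}{dvm\Pi}.
\]
We have $\Pi+kd\Delta^2=Uvmm'$, so the last fraction equals $(Um'+2k\Delta+kvm/d)/\Pi$. Substituting $v=(d+\nu)/U$ gives
\begin{equation}
F_1=\frac1{Vm}-\frac{\ell+\nu km/d}{U\Pi},\qquad\ell\equiv U^2m'+2kU\Delta+km=(1-t)(N+1)^2w+tN^2u.\label{eq:F1}
\end{equation}

Suppose first that $u<w$. Then $w\geq m'$, so (\ref{eq:d}) gives $\Pi\geq m'(N+1)(Nm+\xi(1-t)u)$. Also $\ell\leq(N+1)^2m'$. Hence $\ell/(U\Pi)$ is at most the last fraction in (\ref{eq:F}). From $\Pi\geq\nu mm'$ and $d\geq\xi U$ we get $\nu km/(dU\Pi)\leq k/(\xi U^2m')$. Thus $F_1\geq F$.

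Suppose next that $u\geq w$. We must show that $U\Pi-Vm\ell\geq V\nu km^2/d$. Comparing the coefficients of $u$ and $w$ shows that
\[
U\nu m'-V\ell=(2N+1)\,k\,\big(N(u-w)-w\big).
\]
We also have $u\geq m$, and $Ud\geq N\xi U\geq(2N+1)(k+Nt)$. Therefore
\begin{align*}
U\Pi-Vm\ell&=m(U\nu m'-V\ell)+Uduw\\
&\geq(2N+1)\,m\,\big(Nk(u-w)-kw+(k+Nt)w\big)=N(2N+1)\,tm^2.
\end{align*}
On the other hand, (\ref{eq:d}) gives $V\nu km^2/d\leq(VN/\xi)\,tm^2\leq N(2N+1)\,tm^2$. Thus $F_1\geq0$, and (\ref{eq:B}) is proved.

\textit{The integral.} Let $u<w$. For positive affine functions $\alpha,\beta$ on $[0,1]$,
\[
\int_0^1\frac{dt}{\alpha(t)\beta(t)}=\frac1{\Lambda\big(\alpha(0)\beta(1),\,\alpha(1)\beta(0)\big)},
\]
where $\Lambda$ is the logarithmic mean. Note that $N(N+\xi)=(N+1)(N+\frac32)$, and put $\widetilde U=U+(1-t)/2$. The formula gives
\begin{align*}
\int_0^1\frac{dt}{Vm}&=\frac1{\Lambda(Nw,(N+1)u)}=\int_0^1\frac{dt}{Um'},\\
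\int_0^1\frac{(N+1)\,dt}{U(Nm+\xi(1-t)u)}&=\frac1{\Lambda(Nw,(N+\frac32)u)}=\int_0^1\frac{dt}{\widetilde Um'}.
\end{align*}
Hence
\[
\int_0^1F\,dt=\int_0^1\frac{1-t}{Um'}\Big(\frac1{2\widetilde U}-\frac t{\xi U}\Big)dt.
\]
The integrand is nonnegative, because $2\widetilde U\leq\big(2+\frac1{N+1}\big)U\leq\xi U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Fix a nonempty set $S$ whose members satisfy (\ref{eq:threshold}). By Lemma~\ref{lem:converse} and Section~\ref{sec:flow}, it suffices to prove that $\int_0^1\Phi_S\,dt\geq0$ at every time $s$. For $S=\cK$ this follows from (\ref{eq:sum}). Otherwise put $Y=\sum_{j\in S^c}\eta_j/V_j>0$. We apply the Cauchy-Schwarz inequality to the first term of (\ref{eq:master}) and drop $\|P^\perp q\|^2$ from (\ref{eq:L}):
\begin{equation}
\Phi_S\geq\frac{\|Q^\perp y\|^2}Y+\frac{\|\psi+Qy\|^2}Z+\frac{2\ip yq-\|y\|^2}{Z_S}.\label{eq:reduced}
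\end{equation}
The projection $Q$ preserves each $\bH_j$. The right-hand side thus splits into contributions from the spaces $\bH_j$ with $j\in S$ and from the orthogonal complement of their sum. Since $\eta_0=0$, neither $\psi$ nor $q$ has a component in that complement. Its contribution is therefore nonnegative, because $Y\leq Z\leq Z_S$.

Now fix $j\in S$, and write $N=N_j$, $V=V_j$, and $U=kW_j$. We describe vectors of $\bH_j$ in the blocks given by the Schmidt decomposition of $\Omega_j$ between $A_j'$ and $A_j$. All of these blocks have $u,w>0$, because $\rho_j(s)\geq\epsilon\tau_j$.

The vector $y$ is orthogonal to $\cM(A_j)$. Indeed, $\cM(A_j)$ lies in the range of $P$, and it is orthogonal to $r$ by (F2). Projection onto $\bH_j$ preserves $\cM(A_j)$, so the $\bH_j$ component of $y$ is also orthogonal to $\cM(A_j)$. In a block, $\cM(A_j)$ is the line through $(\sqrt{tu},\sqrt{(1-t)w})$, whose orthogonal complement is $\mathbb Ce^\flat$. Each block of $y$ therefore has the form $\sqrt{\eta_j}\,\zeta e^\flat$ for some $\zeta\in\mathbb C$.

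Let $a_{ii'}$ be the matrix element of the annihilation operator belonging to the block, and put
\[
\delta=\big(Nw-(N+1)u\big)\,a_{ii'}.
\]
This number does not depend on $t$. We have $V\Delta-m=U\Delta-m'=Nw-(N+1)u$. Together with (\ref{eq:gram}), this gives the following values in the block:
\[
\psi_j=\frac{\delta}{Vm}\,e^\sharp,\qquad e^\flat\cdot q_j=\frac\delta k,\qquad Qy=\sqrt{\eta_j}\,\frac{\zeta\Delta}m\,e^\sharp,\qquad|Q^\perp y|^2=\eta_j\frac{uw}{km}|\zeta|^2.
\]
The block thus contributes to (\ref{eq:reduced}) the amount $1/n$ times
\begin{equation}
\frac{\eta_j}Y\,\frac{uw}{km}|\zeta|^2+\frac{\eta_j}Z\,\frac{|\delta+V\Delta\zeta|^2}{V^2m}+\frac{\eta_j}{kZ_S}\big(2\re\bar\zeta\delta-m'|\zeta|^2\big).\label{eq:contribution}
\end{equation}

Let $x=\eta_j\big(\sum_{i\in\cK\setminus\{j\}}\eta_i/V_i\big)^{-1}$. Condition (\ref{eq:threshold}) implies $x\geq\xi$, since $V_i\geq N_i$. The definitions of $Y$, $Z$, and $Z_S$, with $\eta_0=0$ and $W_i\geq1/V_i$, give
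\[
\frac{\eta_j}Y\geq x,\qquad\frac{\eta_j}Z=\frac{Vx}{V+x},\qquad\frac{\eta_j}{kZ_S}\leq\frac x{k+Ux}.
\]
By Lemma~\ref{lem:block}, the quantity (\ref{eq:contribution}) is at least $F(t)|\delta|^2$, where $F$ is formed from $N_j$ and the values $u,w$ of the block.

We sum over blocks and over $j\in S$, and then integrate over $t$. For each $j$, the terms $|\delta|^2/(Vm)$ sum to $nV_j\|\psi_j\|^2$, which is integrable by Lemma~\ref{lem:debruijn}. The other terms of $F$ are negative, so Tonelli's theorem lets us integrate block by block. Each block has $\int_0^1F\,dt\geq0$, and hence $\int_0^1\Phi_S\,dt\geq0$.

We conclude that $f_S\leq nG_S$ for all allowed inputs and all $n$, so that $R_S\leq G_S$ throughout $\mathcal C$. If (\ref{eq:threshold}) holds for every sender, this gives $\mathcal C\subseteq\mathcal R$.
\end{proof}

\section{Outer Bounds for the Thermal-Loss Channel}

We now allow any $\eta_0$ and $N_0$ and any positive photon numbers for the senders. For a nonempty proper subset $S$ of $\cK$, define
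\begin{equation}
\Gamma_S\equiv\Big(\sum_{j\in S\cup\{0\}}\eta_j(N_j+1)\Big)\Big(\sum_{j\in S^c}\frac{\eta_j}{N_j+1}\Big)^{-1}.
\end{equation}

\begin{theorem}[Outer Bounds at All Photon Numbers]\label{thm:all}
Every rate tuple in $\mathcal C$ satisfies $R_\cK\leq G_\cK$ and, for every nonempty proper subset $S$ of $\cK$,
\begin{align}
R_S&\leq G_S+\frac{\ln(1+\Gamma_S)}{\Gamma_S}<G_S+1,\label{eq:gap}\\
R_S+R_\cK&\leq G_S+G_\cK.\label{eq:weighted}
\end{align}
Consequently, $\mathcal C$ and $\mathcal R$ contain the same tuples of maximal sum rate. If positive weights satisfy $\max_j\alpha_j\leq2\min_j\alpha_j$, then $\sum_j\alpha_jR_j$ has the same maximum over $\mathcal C$ as over $\mathcal R$.
\end{theorem}

\begin{proof}
The sum-rate bound follows from (\ref{eq:sum}). For the other bounds we use $\Phi_S\geq L_S=Z_S\|h\|^2-1$ and estimate $\|h\|$ with the test vector
\[
z=c^\flat-\sum_{j\in S^c}\sqrt{\eta_j}\,Q^\perp a_j^\flat=\sum_{j\in S\cup\{0\}}\sqrt{\eta_j}\,a_j^\flat+\sum_{j\in S^c}\sqrt{\eta_j}\,\big(\psi_j+a_j^\sharp/V_j\big).
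\]
The first form shows, by (F1) and (F2), that $z\perp\cM(A_0A_SE)$. Since $Qc^\sharp=c^\sharp$, it also shows that $\ip zh=\ip z{c^\sharp}=1$. The second form gives $\|z\|^2=Z_S+\Psi$, where $\Psi=\sum_{j\in S^c}\eta_j\|\psi_j\|^2$. Hence $\|h\|^2\geq1/(Z_S+\Psi)$ and
\begin{equation}
\Phi_S\geq-\frac\Psi{Z_S+\Psi}.\label{eq:crude}
\end{equation}
By (\ref{eq:sum}) we have $\Phi_\cK\geq\Psi/Z\geq\Psi/Z_S$. Thus $\Phi_S+\Phi_\cK\geq0$, so $f_S+f_\cK\leq n(G_S+G_\cK)$, and (\ref{eq:weighted}) follows from Lemma~\ref{lem:converse}.

To prove (\ref{eq:gap}), we first show that at time $s$
\begin{equation}
V_j\|\psi_j\|^2\leq\frac1{e^s-1}.\label{eq:smoothing}
\end{equation}
The norm of $Qa_j^\flat$ is the supremum of $\ip{x^\sharp}{a_j^\flat}/\|x^\sharp\|$ over tuples $x$ on $A_j'$, and it depends only on $\rho_j(s)$. We may therefore compute it in the beamsplitter realization of $\rho_j(s)$, with both inputs purified. Let $b$ be the thermal input of that beamsplitter. The operator $b-\sqrt{1-e^{-s}}\,a_j$ acts on the discarded port. Facts (F1)--(F3) give
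\[
\sqrt{1-e^{-s}}\,\ip{x^\sharp}{a_j^\flat}=\ip{x^\sharp}{b^\flat}=\ip{x^\sharp}{b^\sharp}/V_j\leq\|x^\sharp\|/\sqrt{V_j}.
\]
Since $\|Qa_j^\flat\|^2=1/V_j+\|\psi_j\|^2$, this proves (\ref{eq:smoothing}).

It follows that $\Psi\leq Y/(e^s-1)$, with $Y=\sum_{j\in S^c}\eta_j/V_j$ as before. The bounds $W_j\geq(N_j+1)/t$ and $V_j\geq t(N_j+1)$ give $Z_S\geq(1+\Gamma_S)Y$. Inserting these estimates in (\ref{eq:crude}) and integrating, we find
\[
\frac{f_S}n-G_S\leq\int_0^\infty\frac{ds}{1+(1+\Gamma_S)(e^s-1)}=\frac{\ln(1+\Gamma_S)}{\Gamma_S},
\]
which proves (\ref{eq:gap}).

If $R_\cK=G_\cK$, then (\ref{eq:weighted}) gives $R_S\leq G_S$ for all $S$, so the tuple lies in $\mathcal R$. For the last claim, scale and order the weights so that $2\geq\alpha_1\geq\dots\geq\alpha_K\geq1$, and put $S(\beta)=\{j:\alpha_j>\beta\}$. Every tuple in $\mathcal C$ satisfies
\[
\sum_j\alpha_jR_j=\int_1^2(R_\cK+R_{S(\beta)})\,d\beta\leq\int_1^2(G_\cK+G_{S(\beta)})\,d\beta.
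\]
Equality holds for the tuple $R_j=G_{\{1,\dots,j\}}-G_{\{1,\dots,j-1\}}$. This tuple lies in $\mathcal R$ because $G_S$ is nondecreasing and submodular.
\end{proof}

For the two-sender lossless channel, $\Gamma_{\{1\}}=\eta(N_1+1)(N_2+1)/(1-\eta)$. The gap in (\ref{eq:gap}) therefore tends to zero when either photon number grows at fixed $\eta$, even if (\ref{eq:threshold}) continues to fail.

\section{Bursty Transmission below the Threshold}

We return to the channel of Ref.~\cite{XW11}, with $K=2$, $\eta_0=0$, and $\eta_1=\eta\in(0,1)$. Let $C_1$ be the largest value of $R_1$ in $\mathcal C$. The largest value of $R_1$ in $\mathcal R$ is~\cite{XW11}
\begin{equation}
G_1(N_1,N_2)=g(N_1)+g(\mu_1)+g(\mu_2)-g\big((1-\eta)N_1+\eta N_2\big),\label{eq:G1}
\end{equation}
where the normal-mode photon numbers $\mu_1,\mu_2\geq0$ of $CA_2$ are determined by
\begin{equation}
\mu_1-\mu_2=\eta(N_1-N_2),\qquad\mu_1(\mu_2+1)=\eta N_1(N_2+1).\label{eq:mu}
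\end{equation}

\begin{theorem}[Failure of the Squeezed-Vacuum Region]\label{thm:burst}
For the two-sender lossless channel, the following statements hold.
\begin{enumerate}
\item Fix $\eta\in(0,1)$ and $N_2>0$. As $N_1\to0$,
\[
C_1\sim2N_1\ln\frac1{N_1},\qquad G_1\sim\Big(2-\frac{1-\eta}{1+\eta N_2}\Big)N_1\ln\frac1{N_1}.
\]
In particular, $\mathcal C\neq\mathcal R$ for all sufficiently small $N_1$.
\item Fix $N_1,N_2>0$. As $\eta\to0$,
\[
C_1\geq\Big(\ln\frac{256}{27}-o(1)\Big)\sqrt{\eta N_1N_2},\qquad G_1=O\Big(\eta\ln\frac1\eta\Big).
\]
In particular, $C_1/G_1\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use time sharing with power control, as in classical Gaussian networks~\cite{EK11}. Both senders transmit vacuum except during a fixed common fraction $\epsilon$ of the channel uses. During that fraction they use a TMSV code with photon numbers $N_1/\epsilon$ and $N_2/\epsilon$. This respects the constraints, so
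\begin{equation}
C_1\geq\epsilon\,G_1(N_1/\epsilon,N_2/\epsilon)\qquad\text{for }0<\epsilon\leq1.\label{eq:burst}
\end{equation}

For the first statement, (\ref{eq:mu}) gives $\mu_2=\eta N_2+O(N_1)$ and $\mu_1\sim\eta N_1(N_2+1)/(1+\eta N_2)$. The last two terms of (\ref{eq:G1}) cancel up to $O(N_1)$, and the stated behavior of $G_1$ follows. Applying it to the right-hand side of (\ref{eq:burst}) at fixed $\epsilon$ gives
\[
\liminf_{N_1\to0}\frac{C_1}{N_1\ln(1/N_1)}\geq2-\frac{1-\eta}{1+\eta N_2/\epsilon}.
\]
We then let $\epsilon\to0$. The matching upper bound $C_1\leq2g(N_1)$ follows from Lemma~\ref{lem:converse} and $f_{\{1\}}\leq2H(A_1)\leq2ng(N_1)$.

For the second statement, (\ref{eq:mu}) gives $\mu_1,\mu_2=O(\eta)$, and the first and last terms of (\ref{eq:G1}) cancel up to $O(\eta)$. This proves the estimate for $G_1$. Now take $\epsilon=\frac32\sqrt{\eta N_1N_2}$ in (\ref{eq:burst}). At the photon numbers $N_1/\epsilon$ and $N_2/\epsilon$, the right-hand sides in (\ref{eq:mu}) tend to $0$ and $4/9$, so $\mu_1$ and $\mu_2$ both tend to $1/3$. The difference of the first and last terms of (\ref{eq:G1}) tends to zero, because $g'(N)\leq1/N$ and the ratio of their arguments tends to one. Thus $C_1\geq\epsilon\,(2g(1/3)-o(1))$, and $3g(1/3)=\ln(256/27)$.
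\end{proof}

\section{Conclusion}

For every beamsplitter that mixes its inputs, the strategy of Xu and Wilde is optimal at large photon numbers and suboptimal when one sender is sufficiently weak. Above the threshold (\ref{eq:threshold}), we have determined the entanglement-assisted capacity region of the lossless channel for any number of senders. At all photon numbers, and with thermal loss, we have determined the face of maximal sum rate exactly and every other TMSV constraint to within one nat.

Two problems remain. We do not claim that the threshold is sharp, and below it we do not know whether Gaussian states combined with time sharing exhaust the capacity region. Our exact converse also requires $\eta_0=0$. With loss, the term $\eta_0W_0$ enters the quantity $x$ in the proof of Theorem~\ref{thm:exact} and drives it to zero as $t\to0$, so Lemma~\ref{lem:block} no longer applies. We discarded the positive term $\|P^\perp q\|^2$ in (\ref{eq:reduced}), and it may be useful in that case.

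\appendix

\section{Appendix}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:debruijn}]
The letter $\kappa$ denotes finite constants that may depend on $n$ and on the initial states, but not on the times $s_j$. The map $e^{s\mathcal L_j}$ is positive and fixes $\tau_j$. For a regular state, $\mathcal L_j\rho_j$ and $\mathcal L_j^2\rho_j$ are supported on finitely many Fock states. Hence for all $s\geq0$,
\begin{equation}
\kappa^{-1}\tau_j\leq\rho_j(s)\leq\kappa\tau_j,\qquad\pm\dot\rho_j(s)\leq\kappa\tau_j,\qquad\pm\ddot\rho_j(s)\leq\kappa\tau_j.\label{eq:order}
\end{equation}

\textit{Moments.} The states of $A_j'$ and $A_j$ are both bounded by $\kappa\tau_j$, and the interferometer conserves photon number. The total photon number $\hat n$ of all modes therefore satisfies $\ip\Omega{e^{\beta\hat n}\Omega}\leq\kappa$ for some $\beta>0$. Let $\omega$ be the state of $X$, with eigenvalues $\lambda_i$. The Cauchy-Schwarz inequality gives
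\[
(\Tr\omega^{1/2})^2\leq\Tr(\omega e^{\beta\hat n_X})\,\Tr e^{-\beta\hat n_X}\leq\kappa.
\]
In particular, $H(\omega)$ and $\sum_i\lambda_i(\ln\lambda_i)^4$ are bounded uniformly in the times.

\textit{Differentiability.} In this step and the next, $X$ may be any of the systems in the lemma or the complement of one, provided that it does not contain $A_j$. With the other times fixed, $\omega$ is then the image of $\rho_j(s_j)$ under a channel. Let $\omega'$ be the state at time $s_j+\epsilon$. By (\ref{eq:order}),
\[
\pm\dot\omega\leq\kappa\omega,\qquad\pm(\omega'-\omega-\epsilon\dot\omega)\leq\kappa\epsilon^2\omega.
\]
If $\pm(\omega'-\omega)\leq\gamma\omega$ with $0<\gamma\leq1$, then $\omega$ and $\omega'$ are mixtures of the two states $\omega\pm(\omega'-\omega)/\gamma$, with weights $\frac12$ and $\frac12(1\pm\gamma)$ respectively. Data processing gives $D(\omega'\|\omega)\leq\gamma^2$. Therefore
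\[
H(\omega')-H(\omega)=-\Tr(\omega'-\omega)\ln\omega-D(\omega'\|\omega)=-\epsilon\Tr\dot\omega\ln\omega+O(\epsilon^2),
\]
uniformly in the times, and $|\Tr\dot\omega\ln\omega|\leq\kappa$. A system containing $A_j$ has the same entropy as its complement, so this covers every partial derivative. The entropy is thus Lipschitz in $(s_1,\dots,s_K)$. Each partial derivative is a uniform limit of continuous difference quotients and is therefore continuous.

\textit{The first formula.} Write $N=N_j$. Let $\varphi=\min(-\ln\omega,L)$, with the value $L$ on the kernel of $\omega$. Let $\varphi'$ be the same function of the state of the complement of $X$, so that $\varphi\Omega=\varphi'\Omega$. Split each annihilation operator $a$ of sender $j$ as $a=b+b'$, where $b$ acts on $X$ and $b'$ acts on the complement. The vector $\varphi\Omega$ lies in the domains of both parts, and $a\varphi\Omega=\varphi'b\Omega+\varphi b'\Omega$. Thus $(\varphi a-a\varphi)\Omega=(\varphi-\varphi')b\Omega$, and likewise for the adjoints. From (\ref{eq:generator}),
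\begin{equation}
\Tr\dot\omega\varphi=\sum_{\text{modes}}\re\Big[(N+1)\ip{a\Omega}{(\varphi-\varphi')b\Omega}+N\ip{a^\dag\Omega}{(\varphi-\varphi')b^\dag\Omega}\Big],\label{eq:truncated}
\end{equation}
where the inner products are those of $\mathcal H$.

To let $L\to\infty$, expand
\[
\ip{a\Omega}{(\varphi-\varphi')b\Omega}=\ip{b\Omega}{\varphi b\Omega}+\ip{\varphi b'\Omega}{b\Omega}-\ip{a\Omega}{\varphi'b\Omega}.
\]
We have $\|\varphi'b\Omega\|^2=\ip{\varphi'^2\Omega}{b^\dag b\Omega}\leq\|\varphi'^2\Omega\|\,\|b^\dag b\Omega\|$, which is bounded uniformly in $L$ by the moment estimates. The same holds for $\|\varphi b'\Omega\|$ and for the adjoints. The left-hand side of (\ref{eq:truncated}) is also bounded in $L$. Hence so are the remaining terms $\ip{b\Omega}{\varphi b\Omega}$ and $\ip{b^\dag\Omega}{\varphi b^\dag\Omega}$, since they are nonnegative.

It follows that $b_{ii'}=0$ whenever exactly one of $w=\lambda_i$ and $u=\lambda_{i'}$ vanishes. It also follows that the expansion of (\ref{eq:truncated}) in the Schmidt bases is dominated by a summable series. Put $a_-=(a\Omega)_{ii'}$ and $a_+=\overline{(a^\dag\Omega)_{i'i}}$. In the limit we obtain the absolutely convergent sum
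\begin{equation}
-\Tr\dot\omega\ln\omega=\sum_{\text{modes}}\ \sum_{i,i':\,u,w>0}\ln\frac wu\ \re\Big[\overline{b_{ii'}}\big(N\sqrt w\,a_+-(N+1)\sqrt u\,a_-\big)\Big].\label{eq:spectral}
\end{equation}

By (F1), $P_Xa_j^\flat=P_Xb^\flat$, and this vector has blocks $b_{ii'}(\Delta/m)e^\sharp$. The vector $V_jr_j$ has blocks $(Na_+/\sqrt t,\ -(N+1)a_-/\sqrt{1-t})$. Therefore $nV_j\ip{P_Xa_j^\flat}{r_j}$ equals the right-hand side of (\ref{eq:spectral}) with $\ln(w/u)$ replaced by $\Delta/m$. The function $\Delta/m$ has constant sign in $t$, and its integral over $(0,1)$ is $\ln(w/u)$. Fubini's theorem proves the first formula and the absolute convergence of its integral.

\textit{The second formula.} Suppose that $X$ contains $A_j$. Apply the first formula to the complement $X'$, and substitute $1-t$ for $t$. Changing the sign of the second entry of every pair is an isometry of $\bH$. It sends $x^\sharp$ at parameter $1-t$ to $\sqrt k\,x^\flat$ at parameter $t$, and it sends $x^\flat$ at parameter $1-t$ to $x^\sharp/\sqrt k$ at parameter $t$. The integrand becomes
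\[
\Big\langle\frac{P'a_j^\sharp}{\sqrt k},\ \frac{(N_j+1-t)\,a_j^\sharp}{\sqrt k}-\sqrt k\,a_j^\flat\Big\rangle=\ip{P'a_j^\sharp}{q_j},
\]
where $P'$ projects onto the closure of the vectors $x^\flat$ with $x$ on $X'$. In a block with $(u,w)\neq(0,0)$, the range of $P'$ is the line through $(\sqrt{u/t},-\sqrt{w/(1-t)})$, which is the orthogonal complement of $\mathbb Ce^\sharp$. The vector $a_j^\sharp=b^\sharp+b'^\sharp$ vanishes in the blocks with $u=w=0$. Hence $P'a_j^\sharp=P_X^\perp a_j^\sharp$, and the proof is complete.
\end{proof}

\end{document}
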